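\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal Lipschitz constants for the $p$-Moreau--Yosida resolvent and for doubly nonlinear gradient flows in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a \textsc{Hilbert} space, the resolvent and the gradient flow of a proper, lower semicontinuous, convex functional $f$ are nonexpansive. We determine what remains of this when the quadratic kernel of the \textsc{Moreau--Yosida} regularization is replaced by a power $p>1$. The resolvent and the solution operators of $-\Vert u'\Vert^{p-2}u'\in\partial f(u)$ are \textsc{Lipschitz} continuous with the same constant
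\[
L_p=\frac{p}{2\sqrt{p-1}},
\]
for all values of the regularization parameter and of time. In dimension at least two, neither bound can be lowered. In particular, we construct one convex function on the plane whose flow has \textsc{Lipschitz} constant exactly $L_p$ at every positive time. More generally, let the speed of the flow be a positive, continuous, nondecreasing function $V$ of the slope. Then the optimal constant $\Lambda_V\in[1,\infty]$ over all convex $f$ is given by
\[
\Lambda_V^2=1+\frac12\sup_{a>0}V(a)^2\int_a^\infty\Big|\frac{\mathrm d}{\mathrm dr}\frac{r}{V(r)}\Big|^2\frac{\mathrm dr}{r},
\]
and it is infinite if $V$ is not locally absolutely continuous. The lower bound comes from piecewise affine functions on the plane. The upper bound holds on every complete metric space on which $f$ generates a gradient flow in the sense of the evolution variational inequality $\mathrm{EVI}_0$.
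\end{abstract}
\textbf{Keywords} \textsc{Moreau--Yosida} regularization $\cdot$ Doubly nonlinear equation $\cdot$ Curve of maximal slope $\cdot$ Evolution variational inequality $\cdot$ Optimal constant

\section{Introduction}
\subsection{Preliminaries and notation}
Let $H$ be a real \textsc{Hilbert} space and let $f:H\to(-\infty,+\infty]$ be proper, lower semicontinuous, and convex, with effective domain $\dom f$. For $p>1$ we write $p^*=p/(p-1)$ and $F(u)=\Vert u\Vert^{p-2}u$. The resolvent of the $p$-\textsc{Moreau--Yosida} regularization with parameter $\varepsilon>0$ is
\[
J_\varepsilon(u)=\argmin_{v\in H}\Big\{\frac{1}{p\varepsilon^{p-1}}\Vert u-v\Vert^p+f(v)\Big\}.
\]
It is characterized by $F\big((u-J_\varepsilon(u))/\varepsilon\big)\in\partial f(J_\varepsilon(u))$. Thus it is one implicit \textsc{Euler} step for the $p$-gradient flow
\begin{equation}\label{eq:pflow}
-F(u'(t))\in\partial f(u(t))\quad\text{for a.e. }t>0,\qquad u(0)\in\dom f,
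\end{equation}
whose solutions we take in $W^{1,p}_{\mathrm{loc}}([0,\infty);H)$. The least \textsc{Lipschitz} constant of a map $G$ is denoted by $\Lip G$.

Our upper bound for flows uses no linear structure, so we recall the metric setting. Let $(M,\sd)$ be a complete metric space and let $f:M\to(-\infty,+\infty]$ be proper and lower semicontinuous. The slope of $f$ at $x\in\dom f$ is
\[
|\partial f|(x)=\limsup_{w\to x}\frac{(f(x)-f(w))^+}{\sd(x,w)},
\]
and $|u'|$ is the metric speed of an absolutely continuous curve $u$. We say that $f$ \emph{generates an $\mathrm{EVI}_0$ flow} if every $x\in\dom f$ is the initial point of a continuous curve $U(s)=S_sx$, $s\geq0$, in $\dom f$ such that $f\circ U$ is locally integrable and
\begin{equation}\label{eq:evi}
\tfrac12\sd^2(U(s''),w)-\tfrac12\sd^2(U(s'),w)\leq\int_{s'}^{s''}\big(f(w)-f(U(s))\big)\dd s
\end{equation}
for all $0\leq s'\leq s''$ and $w\in\dom f$. This holds for convex functionals on \textsc{Hilbert} spaces, for geodesically convex functionals on complete $\mathrm{CAT}(0)$ spaces, and for functionals on the quadratic \textsc{Wasserstein} space over $\R^d$ that are convex along generalized geodesics, see \cite{Bre73,May98,AGS08}. We use the following consequences of \eqref{eq:evi}, see \textsc{Muratori \& Savar\'e} \cite[Section 3]{MS20}.
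\begin{itemize}
\item[(E1)] $(S_s)_{s\geq0}$ is a semigroup of nonexpansive maps on $\dom f$.
\item[(E2)] $U$ and $f\circ U$ are locally absolutely continuous on $[0,\infty)$. The function $g(s)=|\partial f|(U(s))$ is nonincreasing and right-continuous on $[0,\infty)$, and finite for $s>0$. Moreover, $|U'|=g$ and $(f\circ U)'=-g^2$ almost everywhere.
\item[(E3)] $f(x)-f(w)\leq|\partial f|(x)\,\sd(x,w)$ for all distinct $x,w\in\dom f$. In particular, the slope vanishes exactly at the minimizers of $f$.
\end{itemize}

A \emph{velocity law} is a continuous, nondecreasing function $V:(0,\infty)\to(0,\infty)$. We always put $V(0)=0$. A curve $u$ in $\dom f$, defined on $[0,T]$ or on $[0,\infty)$, is a \emph{$V$-gradient curve} if $u$ and $f\circ u$ are locally absolutely continuous and, for almost every $t$,
\begin{equation}\label{eq:Vcurve}
\gamma(t):=|\partial f|(u(t))<\infty,\qquad |u'|(t)=V(\gamma(t)),\qquad (f\circ u)'(t)=-\gamma(t)V(\gamma(t)).
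\end{equation}
For convex $f$ on $H$, this means that $u'=-V(\Vert\xi\Vert)\,\xi/\Vert\xi\Vert$, where $\xi$ is the element of least norm in $\partial f(u)$, and that $u'=0$ where $\xi=0$. A differentiable, strictly convex, superlinear dissipation potential $\Phi(\Vert u'\Vert)$ with $\Phi'(0)=0$ corresponds to $V=(\Phi')^{-1}$, see \cite{RMS08}. For $V(r)=r^{p^*-1}$ we obtain the $p$-curves of maximal slope with finite initial energy. In $H$, these are the solutions of \eqref{eq:pflow}, see \cite[Sections 1.3 and 1.4]{AGS08}.

Finally, let $I$ be an interval of the form $[a_0,b_0]$, $(0,b_0]$, $[a_0,\infty)$, or $(0,\infty)$, where $0<a_0<b_0<\infty$. For $0<a<b$ we define
\begin{equation}\label{eq:Lambda}
E_V(a,b)=1+\frac{V(a)^2}{2}\int_a^b\Big|\frac{\mathrm d}{\mathrm dr}\frac{r}{V(r)}\Big|^2\frac{\mathrm dr}{r},
\qquad
\Lambda_V(I)=\sup_{a,b\in I,\ a<b}E_V(a,b)^{1/2}.
\end{equation}
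The integral is $+\infty$ by convention if $V$ is not absolutely continuous on $[a,b]$. We abbreviate $\Lambda_V=\Lambda_V((0,\infty))$.

\subsection{Literature review}
For $p=2$, both $J_\varepsilon$ and the solution operators of \eqref{eq:pflow} are nonexpansive, see \textsc{Br\'ezis} \cite{Bre73}. \textsc{Bacho} \cite{Bac22} extended the differentiability and approximation properties of the \textsc{Moreau--Yosida} regularization to all $p>1$, on reflexive spaces that are strictly convex and smooth. That paper sets aside the \textsc{Lipschitz} estimates peculiar to \textsc{Hilbert} spaces. It ends with equation \eqref{eq:pflow}, for which it recalls the semigroup theory in the case $p=2$. We ask how much of this quadratic theory is available for $p\neq2$.

For the resolvent, \textsc{Ba\v{c}\'ak \& Kohlenbach} \cite{BK18} proved uniform continuity on bounded sets, for \textsc{Young} function kernels on uniformly convex spaces. The closest result is due to \textsc{Kabgani, Zamani \& Ahookhosh} \cite[Theorem 8]{KZA26}. They showed that on $\R^n$ the map $J_\varepsilon$ is globally \textsc{Lipschitz} continuous with a constant depending only on $p$. Their constant is at least $2$ for every $p$. Since a constant larger than one is raised to the $n$-th power after $n$ steps, such an estimate gives no information on the flow.

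For the flow, the closest work is by \textsc{Shimoyama} \cite{Shi24}. He showed that, under convexity assumptions, curves of maximal slope with different exponents are reparametrizations of one another. Together with \cite[Theorem 4.2]{MS20}, this yields uniqueness of $p$-curves of maximal slope. The reparametrization depends on the initial datum, so the contraction property is not transferred. \textsc{Ohta \& Sturm} \cite{OS12} showed that contraction can also fail for $p=2$ when the norm is not \textsc{Euclidean}. We are not aware of an earlier determination of the optimal \textsc{Lipschitz} constant of the flow for any nonlinear velocity law.

We show that this constant is $\Lambda_V$ for every velocity law, and that it is $\Lambda_V(I)$ if the slopes are confined to $I$. Theorem \ref{thm:lower} provides the examples, and Theorem \ref{thm:upper} the matching estimate for $\mathrm{EVI}_0$ flows. Theorem \ref{thm:p} treats the power $p$, including the resolvent.

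Several ingredients are known. Lemma \ref{lem:time} adapts the reparametrization of \cite{Shi24} and the uniqueness argument of \cite{MS20}. Estimates for two gradient curves at different times are standard, see \textsc{Petrunin} \cite{Pet07}. Building a convex function with prescribed subgradients as a supremum of affine functions goes back to \textsc{Rockafellar} \cite{Roc66}. We also use a lemma of \textsc{Riesz} \cite{Rie10} and a form of the \textsc{Kantorovich} inequality. The main point of our proof is to compare two curves at equal slopes, which turns the problem into a \textsc{Cauchy--Schwarz} inequality whose discrete extremals can be drawn in the plane.

\section{Main result}
How far apart can two $V$-gradient curves drift? Each of them follows an orbit of the nonexpansive semigroup $S$, but with its own clock. The first lemma makes this precise.

\begin{lem}\label{lem:time}
Let $f$ generate an $\mathrm{EVI}_0$ flow on $M$, let $V$ be a velocity law, and let $x\in\dom f$. With $U$ and $g$ as in \textup{(E2)}, put $s^*=\inf\{s\geq0:g(s)=0\}\in[0,\infty]$ and
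\[
\tau(s)=\int_0^s\frac{g}{V(g)}\dd s'\quad(0\leq s<s^*),\qquad t^*=\int_0^{s^*}\frac{g}{V(g)}\dd s'.
\]
Then there is exactly one $V$-gradient curve $u$ on $[0,\infty)$ with $u(0)=x$, and every $V$-gradient curve on $[0,T]$ starting at $x$ is a restriction of it. We have $u(\tau(s))=U(s)$ for $s<s^*$. If $t^*<\infty$, then $u$ rests at a minimizer of $f$ from time $t^*$ on.
\end{lem}
\begin{proof}
For $0<s<s^*$, we have $0<g/V(g)\leq g/V(g(s))$ on $(0,s]$. Hence $\tau$ and $\tau^{-1}$ are locally absolutely continuous, and $u=U\circ\tau^{-1}$ satisfies \eqref{eq:Vcurve} on $[0,t^*)$. Suppose that $t^*<\infty$. If $s^*<\infty$, then $U(s^*)$ is a minimizer. If $s^*=\infty$, then $g(s)\to0$, since otherwise $t^*=\infty$. The speed of $u$ is bounded near $t^*$, so $u$ has a limit there. By (E3) and lower semicontinuity, this limit is a minimizer and $f(u(t))\to\min f$. In both cases we extend $u$ by a constant.

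Now let $v$ be any $V$-gradient curve starting at $x$, with slope $\gamma$, and let $f(v(\bar t))>\inf f$. By (E3), $\gamma$ has a positive lower bound on $[0,\bar t]$. Therefore $s(t)=\int_0^tV(\gamma)/\gamma$ is absolutely continuous on this interval. For $h>0$ put $\eta=s(t+h)-s(t)$. We apply \eqref{eq:evi} to the orbit of $v(t)$ with $w=v(t+h)$, and use $f(S_\sigma v(t))\geq f(v(t))-\sigma\gamma(t)^2$. For almost every $t$, this gives
\begin{align*}
\tfrac12\sd^2(S_\eta v(t),v(t+h))&\leq\tfrac12\sd^2(v(t),v(t+h))+\eta\big(f(v(t+h))-f(v(t))\big)+\tfrac12\eta^2\gamma(t)^2\\
&=\big(\tfrac12-1+\tfrac12\big)h^2V(\gamma(t))^2+o(h^2)=o(h^2).
\end{align*}
By (E1), the absolutely continuous function $t\mapsto\sd(v(t),U(s(t)))$ has a nonpositive derivative almost everywhere, so it vanishes. A change of variables gives $\tau(s(t))=t$, and hence $v=u$ on $[0,\bar t]$. Once a $V$-gradient curve reaches a minimizer, it is constant by \eqref{eq:Vcurve}. Thus $v=u$ throughout.
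\end{proof}

It is convenient to measure a slope $r$ by $y=r^{-2}$. We put
\begin{equation}\label{eq:W}
W(y)=\frac{1}{rV(r)}\quad\text{for }y=r^{-2}>0,\qquad W(0)=0.
\end{equation}
The function $W$ is continuous and increasing on $[0,\infty)$. To dissipate one unit of energy at slope $r$, the flow $S$ needs the time $y$, and a $V$-gradient curve needs the time $W(y)$.

\begin{lem}\label{lem:riesz}
For every velocity law $V$ and all $0<a<b$, the following identities hold in $[1,\infty]$:
\begin{equation}\label{eq:riesz}
\frac{E_V(a,b)}{V(a)^2}=\frac{1}{V(b)^2}+\int_{b^{-2}}^{a^{-2}}W'(y)^2\dd y
=\sup\sum_{k=0}^N\frac{(W(y_k)-W(y_{k-1}))^2}{y_k-y_{k-1}},
\end{equation}
after multiplication by $V(a)^2$. The supremum runs over all $0=y_{-1}<b^{-2}=y_0<\dots<y_N=a^{-2}$, and the integral is $+\infty$ if $W$ is not absolutely continuous on $[b^{-2},a^{-2}]$.
\end{lem}
\begin{proof}
Let $m(r)=r/V(r)$, so that $W(y)=y\,m(r)$. The functions $V$, $m$, and $W$ are absolutely continuous on the respective intervals simultaneously. In that case,
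\[
(W')^2=\Big(\frac{W^2}{y}\Big)'+\Big(W'-\frac Wy\Big)^2,\qquad\frac{W^2}{y}=\frac{1}{V(r)^2},\qquad W'-\frac Wy=-\frac r2m'(r).
\]
Since $|\mathrm dy|=2r^{-3}\,\mathrm dr$, integration gives the first identity. The term $k=0$ of the sum equals $V(b)^{-2}$. By the lemma of \textsc{Riesz} \cite{Rie10}, the supremum over all partitions of the remaining sum is $\int(W')^2$ if $W$ is absolutely continuous, and is $+\infty$ otherwise.
\end{proof}

Our examples are convex functions with a prescribed polygonal gradient curve. The polygon may wind many times, provided that its sides shrink fast enough. For $e\in\R^2$, we denote by $e^\perp$ its rotation by $\pi/2$.

\begin{lem}\label{lem:polygon}
Let $\xi_k=\gamma_ke_k$, $k=0,1,\dots$, be a finite or infinite sequence in $\R^2$, with unit vectors $e_k$ and strictly decreasing $\gamma_k>0$. Let $l_k>0$. Assume that, for all $k\geq1$ for which the terms are defined,
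\begin{equation}\label{eq:poly}
c_k:=\langle\xi_{k-1},e_k\rangle-\gamma_k>0,\qquad 4\gamma_0\,l_{k+1}\leq c_kl_k.
\end{equation}
Put $P_0=0$ and $P_{k+1}=P_k-l_ke_k$. Let $\ell_k$ be the affine functions with gradients $\xi_k$ such that $\ell_0(P_0)=0$ and $\ell_k(P_k)=\ell_{k-1}(P_k)$. Then $f=\sup_k\ell_k$ is convex and $\gamma_0$-\textsc{Lipschitz}. It equals $\ell_k$ near each point of the open side $(P_k,P_{k+1})$, and it equals $\max\{\ell_{k-1},\ell_k\}$ near the vertex $P_k$ joining two sides.
\end{lem}
\begin{proof}
The functions $\ell_{i-1}$ and $\ell_i$ take the value $f_i=-\sum_{m<i}\gamma_ml_m$ at $P_i$. For $j>i$,
\[
f_i-\ell_j(P_i)=\sum_{m=i}^{j-1}l_m\big(\gamma_m-\langle\xi_j,e_m\rangle\big)\geq l_i(\gamma_i-\gamma_{i+1})>0.
\]
Since $c_k\leq\gamma_0$, we have $l_{k+1}\leq l_k/4$ for $k\geq1$, and so $\sum_{m>k}l_m\leq c_kl_k/(3\gamma_0)$. Hence, for $j\leq i-2$,
\[
f_i-\ell_j(P_i)=\sum_{m=j+1}^{i-1}l_m\big(\langle\xi_j,e_m\rangle-\gamma_m\big)\geq c_{j+1}l_{j+1}-2\gamma_0\sum_{m>j+1}l_m\geq\tfrac13c_{j+1}l_{j+1}>0.
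\]
Thus, at $P_i$, all $\ell_j$ with $j\notin\{i-1,i\}$ lie below $f_i$ by a margin independent of $j$. Taking convex combinations, at a point of $(P_i,P_{i+1})$ all $\ell_j$ with $j\neq i$ lie below $\ell_i$ by such a margin. All $\ell_j$ are $\gamma_0$-\textsc{Lipschitz}, and the assertions follow.
\end{proof}

We can now prove the lower bound.

\begin{thm}\label{thm:lower}
Let $V$ be a velocity law, let $I$ be as in \eqref{eq:Lambda}, and let $t>0$ and $0\leq L<\Lambda_V(I)$. Then there are a piecewise affine convex function $f:\R^2\to\R$ and two $V$-gradient curves $u_1,u_2$ on $[0,t]$ with slopes in $I$ such that
\[
\Vert u_1(t)-u_2(t)\Vert>L\,\Vert u_1(0)-u_2(0)\Vert>0.
\]
For $L=0$, the last inequality is to be read as $u_1(0)\neq u_2(0)$.
\end{thm}
\begin{proof}
\emph{Step 1: the gradients.} By Lemma \ref{lem:riesz}, there are $\gamma_0>\dots>\gamma_N$ in $I$, with $N\geq1$, such that
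\[
V(\gamma_N)^2\,\Sigma>L^2,\qquad\text{where}\quad\Sigma=\sum_{k=0}^N\frac{(W_k-W_{k-1})^2}{y_k-y_{k-1}}.
\]
Here $y_k=\gamma_k^{-2}$, $W_k=W(y_k)$, and $y_{-1}=W_{-1}=0$. Put
\[
\psi_k=\frac{W_k-W_{k-1}}{y_k-y_{k-1}}\quad(0\leq k\leq N),\qquad\psi_{N+1}=\frac{\Sigma}{W_N}.
\]
Choose $z_N>0$ so small that $V(\gamma_N)^2\Sigma^2>L^2(\Sigma+z_N^2)$. Define $z_{N-1},\dots,z_0>0$ by
\begin{equation}\label{eq:z}
z_{k-1}^2=z_k^2+\psi_k^2(y_k-y_{k-1}).
\end{equation}
Starting from an arbitrary unit vector $e_0$, we choose unit vectors $e_k$ and vectors $\nu_k$ such that
\begin{equation}\label{eq:nu}
\nu_k=\frac{\psi_k}{\gamma_k}e_k+z_ke_k^\perp,\qquad\nu_{k+1}=\frac{\psi_{k+1}}{\gamma_k}e_k+z_ke_k^\perp\qquad(0\leq k\leq N).
\end{equation}
For $1\leq k\leq N$, this prescribes $\nu_k$ in two orthonormal frames. The two prescriptions have the same length by \eqref{eq:z}. Hence exactly one rotation $e_k$ of $e_{k-1}$ makes them agree.

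Let $\xi_k=\gamma_ke_k$. For $1\leq k\leq N$ and $j\in\{k-1,k\}$, we read off from \eqref{eq:nu} that
\begin{equation}\label{eq:kink}
\langle\xi_j,\nu_k\rangle=\psi_k,\qquad\langle\xi_j,\nu_k^\perp\rangle=-\gamma_jz_j.
\end{equation}
Consequently,
\[
\gamma_kc_k=\langle\xi_{k-1}-\xi_k,\xi_k\rangle=\frac{\gamma_kz_k(\gamma_{k-1}z_{k-1}-\gamma_kz_k)}{\Vert\nu_k\Vert^2}>0,
\]
which is the first condition in \eqref{eq:poly}.

\emph{Step 2: the curves.} Choose lengths that satisfy \eqref{eq:poly} and
\begin{equation}\label{eq:times}
\sum_{k=1}^N\frac{l_k}{V(\gamma_k)}<t<\frac{l_0}{V(\gamma_0)},
\end{equation}
and let $f$ be given by Lemma \ref{lem:polygon}. We run through the $k$-th side at speed $V(\gamma_k)$. Let $Q_{N+1}$ be the midpoint of the last side, and let $Q_k=P_k$ for $1\leq k\leq N$. By \eqref{eq:times}, there is a point $Q_0\in(P_0,P_1)$ from which the journey to $Q_{N+1}$ takes the time $t$.

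For small $\delta\geq0$, consider the polygon with vertices $Q_k+\delta\nu_k$, $0\leq k\leq N+1$. By \eqref{eq:nu}, its $k$-th side still has direction $-e_k$, and its length is reduced by $\delta(\psi_{k+1}-\psi_k)/\gamma_k$. By \eqref{eq:kink}, we have $\ell_{k-1}=\ell_k$ at $Q_k+\delta\nu_k$ for $1\leq k\leq N$. Lemma \ref{lem:polygon} therefore gives $f=\ell_k$ at both ends of the $k$-th side, and convexity gives $f=\ell_k$ on the whole side. In its interior the slope of $f$ is $\gamma_k$: it is at most $\gamma_k$ because $f\geq\ell_k$, and this rate of descent is attained along the side. Thus the polygon, run through at the speeds $V(\gamma_k)$, is a $V$-gradient curve.

The total time is reduced by $\delta$ times
\[
\sum_{k=0}^NW_k(\psi_{k+1}-\psi_k)=W_N\psi_{N+1}-\sum_{k=0}^N\psi_k(W_k-W_{k-1})=\Sigma-\Sigma=0.
\]
So it equals $t$ for every small $\delta$. Let $u_1$ and $u_2$ be the curves for $\delta=0$ and for one small $\delta>0$. Their difference is $\delta\nu_0$ at time $0$ and $\delta\nu_{N+1}$ at time $t$. Finally,
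\[
\Vert\nu_0\Vert^2=y_0\psi_0^2+z_0^2=\Sigma+z_N^2,\qquad\Vert\nu_{N+1}\Vert\geq\frac{\psi_{N+1}}{\gamma_N}=V(\gamma_N)\,\Sigma,
\]
and the choice of $z_N$ completes the proof.
\end{proof}

The next theorem shows that no other functional, and no other space carrying an $\mathrm{EVI}_0$ flow, is worse than these planar examples. Its proof rests on an inequality which the examples turn into the equality \eqref{eq:z}.

\begin{thm}\label{thm:upper}
Let $f$ generate an $\mathrm{EVI}_0$ flow on a complete metric space $(M,\sd)$, and let $V$ be a velocity law with $\Lambda_V(I)<\infty$. Let $u_1,u_2$ be $V$-gradient curves on $[0,t]$ whose slopes lie in $I\cup\{0\}$ almost everywhere. Then
\begin{equation}\label{eq:main}
\sd(u_1(t),u_2(t))\leq\Lambda_V(I)\,\sd(u_1(0),u_2(0)).
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1: reductions.} We redefine $V$ outside $I$ so that $V$ stays continuous and $r/V(r)$ is constant on each component of $(0,\infty)\setminus I$. The curves remain $V$-gradient curves. By \eqref{eq:Lambda} and the monotonicity of $V$, the new law has $\Lambda_V$ equal to the old $\Lambda_V(I)$. So we may assume $I=(0,\infty)$, and we write $\Lambda=\Lambda_V\geq1$. Letting $b\to\infty$ in \eqref{eq:riesz}, we see that $W$ is locally absolutely continuous on $[0,\infty)$ and
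\begin{equation}\label{eq:RH}
V(y^{-1/2})^2\int_0^y(W')^2\leq\Lambda^2\qquad\text{for all }y>0.
\end{equation}

By \eqref{eq:evi} and Lemma \ref{lem:time}, the distance from a $V$-gradient curve to a minimizer of $f$ is nonincreasing. Hence $\sd(u_1,u_2)$ does not increase once one of the curves has reached a minimizer. By continuity, it suffices to prove \eqref{eq:main} when $t>0$ and neither $u_1(t)$ nor $u_2(t)$ is a minimizer.

Let $U_i$, $g_i$, and $\tau_i$ be associated with $u_i(0)$ as in Lemma \ref{lem:time}, and let $\bar s_i=\tau_i^{-1}(t)$. The function $Y_i=g_i^{-2}$ is nondecreasing, right-continuous, and bounded on $[0,\bar s_i]$. It is positive on $(0,\bar s_i]$.

\emph{Step 2: synchronizing the slopes.} For $y\geq0$, let $\alpha_i(y)$ be the measure of the set $\{s\in(0,\bar s_i):Y_i(s)\leq y\}$. The function $\alpha_i$ is nondecreasing and right-continuous, vanishes at $0$, and equals $\bar s_i$ for large $y$. We fill in the jumps of the curve $y\mapsto(\alpha_1(y),\alpha_2(y),y)$ by line segments, and parametrize the result by the sum $\theta$ of its coordinates. This yields nondecreasing $1$-\textsc{Lipschitz} functions $s_1,s_2,y$ of $\theta\geq0$, which vanish at $0$ and satisfy
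\[
y>0,\qquad\alpha_i(y-)\leq s_i\leq\alpha_i(y)\qquad\text{for }\theta>0.
\]
By the definition of $\alpha_i$, it follows that
\begin{equation}\label{eq:sync}
Y_i(s_i-)\leq y\quad\text{if }s_i>0,\qquad y\leq Y_i(s_i)\quad\text{if }s_i<\bar s_i.
\end{equation}
Thus $Y_i(s_i(\theta))=y(\theta)$ unless $s_i(\theta)$ lies in a fixed countable set. On the preimage of that set, $s_i'=0$ almost everywhere. So we may replace $Y_i(s_i)$ by $y$ in any expression that is multiplied by $s_i'$.

Consider the following functions of $\theta$:
\[
D=\sd(U_1(s_1),U_2(s_2)),\qquad\psi=f(U_2(s_2))-f(U_1(s_1)),\qquad\Delta=\tau_1(s_1)-\tau_2(s_2).
\]
They are locally absolutely continuous, as $s_1$ and $s_2$ are monotone. By (E2) and the identity $\tau_i'=g_i^2\,W(Y_i)$, we have almost everywhere
\begin{equation}\label{eq:ode}
y\psi'=s_1'-s_2',\qquad\Delta'=W(y)\psi'.
\end{equation}

\emph{Step 3: two estimates.} Take a partition of $[0,\theta]$. On each subinterval, advance first $U_1$ and then $U_2$, and apply \eqref{eq:evi} to both moves. Since $f\circ U_i$ is uniformly continuous on $[0,\bar s_i]$, refining the partition gives
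\[
D(\theta)^2\leq D(0)^2+2\int_0^\theta\psi\,(s_1'-s_2')=D(0)^2+\int_0^\theta y\,(\psi^2)'.
\]
We integrate by parts and put $R(\theta)=\int_0^\theta\psi^2y'$. The result is
\begin{equation}\label{eq:budget}
D^2-y\psi^2+R\leq D(0)^2.
\end{equation}
Similarly, \eqref{eq:ode} and $W(0)=0$ give $\Delta-W(y)\psi=-\int_0^\theta\psi\,W'(y)\,y'$. For $\theta>0$, put
\[
\sigma=V(y^{-1/2})\big(\Delta-W(y)\psi\big)=V(y^{-1/2})\,\Delta-\sqrt y\,\psi.
\]
The \textsc{Cauchy--Schwarz} inequality and \eqref{eq:RH} yield $\sigma^2\leq\Lambda^2R$. Combining this with \eqref{eq:budget} and $\Lambda\geq1$, we obtain
\begin{equation}\label{eq:key}
D^2-y\psi^2+\sigma^2\leq\Lambda^2D(0)^2\qquad\text{whenever }\theta>0\text{ and }\sqrt y\,|\psi|\leq D.
\end{equation}

\emph{Step 4: choosing the parameter.} Let $\theta_i>0$ be the first parameter at which $s_i=\bar s_i$. By symmetry, we may assume $\theta_1\leq\theta_2$. By \eqref{eq:sync}, we have $g_i(s_i)\leq y^{-1/2}$ for $0<\theta<\theta_i$. Therefore (E3) and continuity give
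\[
-\sqrt y\,\psi\leq D\quad\text{on }[0,\theta_1],\qquad\sqrt y\,\psi\leq D\quad\text{on }[0,\theta_2].
\]
Let $\theta_*$ be the largest parameter in $[\theta_1,\theta_2]$ at which $-\sqrt y\,\psi\leq D$. From now on, all functions are evaluated at $\theta_*$. There \eqref{eq:key} applies, and we have $U_1(s_1)=u_1(t)$ and $\Delta=t-\tau_2(s_2)$.

If $\theta_*=\theta_2$, then $\Delta=0$ and $\sigma^2=y\psi^2$. Hence \eqref{eq:key} is exactly \eqref{eq:main}.

If $\theta_*<\theta_2$, then $-\sqrt y\,\psi=D$ by continuity, and \eqref{eq:key} reads $|\sigma|\leq\Lambda D(0)$. The curve $u_2$ travels from $U_2(s_2)$ to $u_2(t)$ in the time $\Delta$. Since its slope is nonincreasing, its speed on the way is at most $V(y^{-1/2})$. Thus
\[
\sd(u_1(t),u_2(t))\leq D+V(y^{-1/2})\,\Delta=\sigma\leq\Lambda D(0).\qedhere
\]
\end{proof}

We return to the $p$-\textsc{Moreau--Yosida} regularization. For $V(r)=r^{p^*-1}$, evaluating \eqref{eq:Lambda} gives
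\begin{equation}\label{eq:power}
E_V(a,b)=1+\frac{(p-2)^2}{4(p-1)}\Big(1-\Big(\frac ab\Big)^{2/(p-1)}\Big).
\end{equation}
Hence, for every $b>0$,
\[
\Lambda_V=\Lambda_V((0,b])=L_p:=\frac{p}{2\sqrt{p-1}}=\frac{\sqrt{pp^*}}{2}.
\]
The next theorem shows that this value is attained, and that it is also the optimal constant for a single step of the scheme.

\begin{thm}\label{thm:p}
Let $p>1$ and let $H$ be a real \textsc{Hilbert} space.
\begin{itemize}
\item[$i)$] For every proper, lower semicontinuous, convex $f$ on $H$, the solutions of \eqref{eq:pflow} define a semigroup $(S^p_t)_{t\geq0}$ on $\dom f$. It extends to a continuous semigroup on $\overline{\dom f}$, and $\Lip S^p_t\leq L_p$ for all $t\geq0$. The same holds for the $p$-curves of maximal slope of any functional that generates an $\mathrm{EVI}_0$ flow on a complete metric space.
\item[$ii)$] For every proper, lower semicontinuous, convex $f$ on $H$ and every $\varepsilon>0$, we have $\Lip J_\varepsilon\leq L_p$.
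\item[$iii)$] If $\dim H\geq2$, there is a convex \textsc{Lipschitz} function $f:H\to\R$ such that $\Lip S^p_t=L_p$ for every $t>0$.
\item[$iv)$] If $\dim H\geq2$, then for every $\varepsilon>0$ there is a proper, lower semicontinuous, convex $f$ on $H$ such that $\Lip J_\varepsilon=L_p$.
\end{itemize}
\end{thm}
\begin{proof}
Ad $i)$. Lemma \ref{lem:time} gives the semigroup on $\dom f$, and Theorem \ref{thm:upper} gives the bound. Since the bound is uniform in $t$, the orbits of a \textsc{Cauchy} sequence of initial data converge uniformly. This defines the extension.

Ad $ii)$. Let $u_1,u_2\in H$, $a_i=u_i-J_\varepsilon(u_i)$, and $w=J_\varepsilon(u_1)-J_\varepsilon(u_2)$. Then $a_1-a_2=u_1-u_2-w$, and we may assume $w\neq0$ and $a_1\neq a_2$. The monotonicity of $\partial f$ and the homogeneity of $F$ give $\langle F(a_1)-F(a_2),w\rangle\geq0$. For $x\neq0$,
\[
DF(x)=\Vert x\Vert^{p-2}\Big(\mathrm{Id}+(p-2)\frac{x\otimes x}{\Vert x\Vert^2}\Big).
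\]
Put $x_r=a_2+r(a_1-a_2)$. The number $\mu=\int_0^1\Vert x_r\Vert^{p-2}\dd r$ is positive, and it is finite because $p-2>-1$. The self-adjoint operator $A=\mu^{-1}\int_0^1DF(x_r)\dd r$ has its spectrum between $1$ and $p-1$, and $F(a_1)-F(a_2)=\mu A(a_1-a_2)$. Hence
\[
\langle Aw,w\rangle\leq\langle Aw,u_1-u_2\rangle\leq\Vert Aw\Vert\,\Vert u_1-u_2\Vert.
\]
On the other hand, $(A-\mathrm{Id})(A-(p-1)\mathrm{Id})\leq0$ yields the \textsc{Kantorovich} inequality
\[
p\,\langle Aw,w\rangle\geq\Vert Aw\Vert^2+(p-1)\Vert w\Vert^2\geq2\sqrt{p-1}\,\Vert Aw\Vert\,\Vert w\Vert.
\]
Together, these give $\Vert w\Vert\leq L_p\Vert u_1-u_2\Vert$.

Ad $iii)$. After composing with an orthogonal projection onto a plane, it suffices to treat $H=\R^2$. Let $V(r)=r^{p^*-1}$. We build an infinite sequence for Lemma \ref{lem:polygon} out of finite blocks $j=1,2,\dots$. Once the earlier blocks and their lengths are fixed, we make four choices.

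First, we choose the length $l$ of the first side of block $j$ so small that the second condition in \eqref{eq:poly} holds. This involves only earlier data, and for $j=1$ we take $l=1$. Second, we choose $b_j>0$ below all earlier slopes and such that $l>jV(b_j)$. Third, we take the gradients of block $j$ from Step 1 in the proof of Theorem \ref{thm:lower}, with $I=(0,b_j]$ and $L=\frac{j}{j+1}L_p$. For $j\geq2$, we let the first direction be the last direction of block $j-1$. Then $c_k=\gamma_{k-1}-\gamma_k>0$ at the junction. Fourth, we choose the remaining lengths of the block successively so small that \eqref{eq:poly} holds and that these sides are run through in a total time less than $1/j$.

Let $f$ be the function given by Lemma \ref{lem:polygon}. For $1/j\leq t\leq j$, block $j$ satisfies \eqref{eq:times}. Step 2 in the proof of Theorem \ref{thm:lower} uses only this condition and the local form of $f$ along the block. It therefore gives $\Lip S^p_t>\frac{j}{j+1}L_p$. For fixed $t>0$, we let $j\to\infty$ and apply $i)$.

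Ad $iv)$. Let $e,e'$ be orthonormal and put $w=e+\sqrt{p-1}\,e'$. Let $f(x)=\varepsilon^{1-p}\langle e,x\rangle$ on the line $\R w$, and $f=+\infty$ elsewhere. Then $J_\varepsilon(u)=\lambda(u)w$, where $\lambda(u)$ solves $\langle F(u-\lambda w)-e,w\rangle=0$. In particular, $\lambda(e)=0$. With $A=DF(e)$, we have $Aw=(p-1)e+\sqrt{p-1}\,e'$. The implicit function theorem gives $\nabla\lambda(e)=Aw/\langle Aw,w\rangle$. Hence
\[
\Vert DJ_\varepsilon(e)\Vert=\frac{\Vert w\Vert\,\Vert Aw\Vert}{\langle Aw,w\rangle}=\frac{\sqrt p\,\sqrt{p(p-1)}}{2(p-1)}=L_p.\qedhere
\]
\end{proof}

Since $L_p>1$ for $p\neq2$, assertion $iii)$ rules out not only contraction but every estimate $\Lip S^p_t\leq\omega(t)$ with $\omega(0+)=1$, such as $\omega(t)=e^{Ct}$. The whole loss occurs immediately, and by $i)$ it never accumulates. The restriction on the dimension is necessary. On the real line, the velocity is a nonincreasing function of the position, so every $V$-gradient flow of a convex function is nonexpansive.

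Theorems \ref{thm:lower} and \ref{thm:upper} also decide which other dissipation potentials admit such a theory, uniformly over all convex functionals on a \textsc{Hilbert} space of dimension at least two. The flow is nonexpansive exactly when $\Lambda_V=1$, that is, when $V$ is linear. It is uniformly \textsc{Lipschitz} continuous exactly when $\Lambda_V<\infty$. This can fail for a smooth, strictly convex, superlinear potential. For $\Phi(r)=e^r-r-1$, we have $V(r)=\log(1+r)$ and $(r/V(r))'\sim1/\log r$ as $r\to\infty$. Thus $\sup_bE_V(a,b)\sim\frac12\log a$ as $a\to\infty$, and $\Lambda_V=\infty$.

The limit $p\to\infty$ corresponds to $V\equiv1$, that is, to gradient curves parametrized by arc length. As long as the slopes along both curves stay in $[a,b]$, we obtain
\[
\sd(u_1(t),u_2(t))\leq\sqrt{1+\tfrac12\log(b/a)}\;\sd(u_1(0),u_2(0)),
\]
and the factor is optimal already in the plane.

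All our upper bounds rely on the \textsc{Hilbert} structure or on \eqref{eq:evi}. They make no assertion about the non-\textsc{Hilbert} norms admitted in \cite{Bac22}, for which contraction can fail even when $p=2$ \cite{OS12}.

\end{document}
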